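\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\St}{{\mathcal S}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\vol}{\mathrm{vol}\,}

\title{\bf The number of convex inner approximations needed to cover
the stable polynomials with a given margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Working with logarithms of stable polynomials, we estimate the least number $N$ of convex sets of real monic Schur stable polynomials of degree $n$ needed to cover those whose roots have modulus at most $e^{-\eps}$. For fixed $\eps$ and large $n$ we prove that $N=n^{(\log n-2\log\log n)/(2\eps)+O(1)}$, and that the Toeplitz linear matrix inequalities (LMI) of Ait Rami and Henrion, taken of sufficiently large size, achieve this estimate. For fixed $n\geq 2$ and small $\eps$, we prove that $N$ is of order $\eps^{-\alpha_n}$ up to logarithmic factors, where $\alpha_n$ is $\lfloor n/4\rfloor$, increased by $\frac12$ when $n\equiv 3 \pmod 4$. Finally, for fixed $\eps$, we find a stable member of any polyhedral family containing a member of margin $\eps$ by solving $n^{O(1+(\log n)/\eps)}$ linear programs. Under the exponential time hypothesis, no algorithm improves the order of this exponent.
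\end{abstract}

\section{Introduction}

Many fixed-order design problems for discrete-time systems ask for a Schur stable polynomial in an affine family. From degree three on, the stable polynomials do not form a convex set, and it is customary to search a convex subset instead. Henrion, \v Sebek and Ku\v cera \cite{hsk} attach such a subset to each stable polynomial $c$, called central, and describe it by a linear matrix inequality (LMI) with lifting variables. Ait Rami and Henrion \cite{arh} approach the same subset by a hierarchy of Toeplitz LMIs without liftings. Being convex, the limit of this hierarchy misses a part of the stability region. Inner approximations converging in volume to the whole region exist \cite{hl}, but they are not convex. To reach the rest of the region by convex optimization, one has to try several central polynomials, or several convex sets of some other kind.

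The purpose of this paper is to count them. Let $N(n,\eps)$ be the least number of convex sets of real monic stable polynomials of degree $n$ which cover those with roots of modulus at most $e^{-\eps}$. We call $\eps$ the {\it margin}. We show that
\[
\log N(n,\eps)\sim\frac{\log^2(n\eps)}{2\eps}
\qquad\text{when } n\to\infty,\quad n\eps\to\infty,\quad \eps=o(\log n).
\]
The lower bound holds for arbitrary convex sets, hence for LMIs of any size with any number of liftings. The upper bound is obtained with the sets of \cite{arh}. For a fixed margin the two bounds on $N$ differ by a factor polynomial in $n$. Thus superpolynomially many Toeplitz LMIs are needed, and no other convex sets save more than a polynomial factor. When the degree is fixed and $\eps\to0$, we find the exact exponent of $1/\eps$ in $N(n,\eps)$, this time using general convex sets. We then show that, at fixed margin and in large degree, the cost $n^{\Theta((\log n)/\eps)}$ belongs to the stabilization problem itself. It is achieved by linear programming, and it is necessary for every algorithm if the exponential time hypothesis holds.

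We know of no earlier estimate of $N(n,\eps)$, but several of our tools are classical. The phase criterion for stability of a convex set is in substance that of \cite{anderson}. A squared logarithm is familiar from the metric entropy of analytic functions \cite{kt}, and truncating the logarithm of a zero-free polynomial is the basis of Barvinok's method for partition functions \cite{barvinok}. Points no two of which fit in a common convex subset are a standard source of lower bounds, see e.g.\ \cite{lvz}. On the algorithmic side, minimization of the root radius under one affine constraint was solved in \cite{bgmo}, and static output feedback stabilization was recently proved NP-hard, see \cite{lofberg} and also \cite{ahmadi,barkai,liu}. Our results concern the approximate problem for affine families. At fixed margin it is not NP-hard unless all of NP can be solved in quasi-polynomial time, so that a different kind of reduction is needed.

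\section{Trigonometric polynomials and logarithms of stable polynomials}

A real monic polynomial $d(z)=\prod_{j=1}^n(z-\lambda_j)$ is identified with its coefficient vector in ${\mathbb R}^n$. Throughout, $\eps>0$, $\rho=e^{-\eps}$, and
\[
\St_n=\{d \::\: |\lambda_j|<1 \ \ \forall j\},\qquad
\St_n(\eps)=\{d \::\: |\lambda_j|\leq\rho\ \ \forall j\}.
\]
A capital letter denotes the reversed polynomial, as in $D(z)=z^nd(1/z)$. Then $d$ is stable if and only if $D$ has no zero in the closed unit disk. In that case we define on this disk
\[
\log D(z)=-\sum_{k\geq1}\frac{s_k}{k}z^k,\qquad s_k=\sum_{j=1}^n\lambda_j^k\in{\mathbb R}.
\]
The norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ refer to the uniform probability measure on the unit circle. We need four preliminary facts.

\begin{lemma}\label{phase}
A set $A\subset\St_n$ has its convex hull in $\St_n$ if and only if
$|\im(\log D-\log\tilde D)|<\pi$ on the unit circle for all $d,\tilde d\in A$.
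\end{lemma}

\begin{proof}
The function $\im(\log D-\log\tilde D)$ vanishes at the origin. If it reaches $\pm\pi$ in the closed disk, then $D/\tilde D$ is negative at that point, and a convex combination of $D$ and $\tilde D$ vanishes there. Conversely, the inequality extends to the closed disk by the maximum principle. At each point, the values of finitely many reversed members of $A$ then lie in a common open half-plane bounded by a line through the origin. No convex combination of them is zero.
\end{proof}

\begin{lemma}\label{volume}
If $B_K$ is the Euclidean unit ball of ${\mathbb R}^K$, then
$\vol\St_K(\eps)\geq\rho^{K(K+1)/2}\,\vol B_K$.
\end{lemma}

\begin{proof}
Fam's formula \cite{fam} and the usual formula for the ball read
\[
\vol\St_K=\prod_{k=1}^K\int_{-1}^1(1-t^2)^{\lfloor (k-1)/2\rfloor}dt,\qquad
\vol B_K=\prod_{k=1}^K\int_{-1}^1(1-t^2)^{(k-1)/2}dt,
\]
so $\vol\St_K\geq\vol B_K$. Multiplying the roots by $\rho$ multiplies the coefficients by $\rho,\rho^2,\ldots,\rho^K$.
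\end{proof}

The next lemma is a crude form of the entropy estimates for the identity from $\ell_1$ to $\ell_\infty$, compare \cite{schutt}.

\begin{lemma}\label{entropy}
Let $L\geq1$ be an integer and $M,\eta>0$. The complex trigonometric polynomials $p$ of degree at most $L$ with $\|p\|_1\leq M$ can be split into at most $\exp(200L\sqrt{M/\eta})$ classes of diameter at most $\eta$ for $\|\cdot\|_\infty$.
\end{lemma}

\begin{proof}
Take $T=8L$ equally spaced angles $\theta_l$. Bernstein's inequality $\|p'\|\leq L\|p\|$, in the norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$, gives for every $p$ of degree at most $L$
\[
\|p\|_\infty\leq2\max_l|p(\theta_l)|,\qquad
\sum_l|p(\theta_l)|\leq T\|p\|_1+2\pi\|p'\|_1\leq2T\|p\|_1.
\]
Round the real and imaginary parts of the numbers $8p(\theta_l)/\eta$ towards zero. By the first inequality, two polynomials with the same rounding are within $\eta$ of each other. By the second, the rounding is a vector of ${\mathbb Z}^{2T}$ of $\ell_1$ norm at most $S=32TM/\eta$. For any $t>0$ the number of such vectors is at most
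\[
e^{tS}\Big(\sum_{k\in{\mathbb Z}}e^{-t|k|}\Big)^{2T}\leq e^{tS+4T/t}.
\]
Choose $t=2\sqrt{T/S}$.
\end{proof}

Let $F_L\geq0$ be the Fej\'er kernel, with Fourier coefficients $\max(0,1-|k|/L)$, and let $V_L$ be convolution with $2F_{2L}-F_L$. The operator $V_L$ multiplies Fourier coefficients by numbers in $[0,1]$, equal to $1$ for $|k|\leq L$ and to $0$ for $|k|\geq2L$. Its norm on $L^1$ is at most $3$. For $|\zeta|<1$ we also use the Poisson kernel $P_\zeta(z)=1+2\,\re\sum_{k\geq1}(\zeta z)^k$, which satisfies $\|P_\zeta\|_1=1$.

\begin{lemma}\label{block}
If $d\in\St_n(\eps)$, then $\|(V_{2L}-V_L)\log D\|_1\leq\frac32\,n\rho^L/L$.
\end{lemma}

\begin{proof}
On nonnegative frequencies, $V_{2L}-V_L$ is convolution with $(z^{2L}+\frac12z^{3L})F_L$. This kernel has $L^1$ norm at most $\frac32$, and its coefficients $w_k$ vanish for $k\leq L$. Convolving it with $(\zeta z)^LP_\zeta$ gives $\sum_kw_k(\zeta z)^k$, which therefore has $L^1$ norm at most $\frac32|\zeta|^L$. Put $\zeta=t\lambda_j$, integrate with respect to $dt/t$ over $(0,1)$, and sum over $j$.
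\end{proof}

\section{Convex coverings of the stability domain}

We recall the sets of \cite{arh}. Given $c\in\St_n$, write
\[
p^{c,d}(\theta)=2\,\re\big(c(e^{-i\theta})d(e^{i\theta})\big)=p_0+2\sum_{k=1}^np_k\cos k\theta.
\]
For $m>n$, let $P^{c,d}_m$ be the $m$-by-$m$ symmetric Toeplitz matrix whose $k$-th diagonals equal $\frac{m}{m-k}p_k$ for $0\leq k\leq n$ and vanish for $k>n$. The LMI set
\[
{\mathcal P}^c_m=\{d\in{\mathbb R}^n \::\: P^{c,d}_m\succ0\}
\]
is contained in ${\mathcal P}^c=\{d: p^{c,d}(\theta)>0\ \forall\theta\}$, which is contained in $\St_n$, see \cite[Section 3]{arh}. Let $N_T(n,\eps)$ be the least number of sets ${\mathcal P}^c_m$ that cover $\St_n(\eps)$, with $c$ and $m$ chosen freely. Since $N(n,\eps)$ allows all convex subsets of $\St_n$, we have $N\leq N_T$.

\subsection{Large degree}

We begin with an explicit lower bound.

\begin{lemma}\label{lower}
For every integer $K$ with $1\leq K\leq n$,
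\[
N(n,\eps)\geq\Big(\frac{\sqrt2}{\pi}\Big\lfloor\frac nK\Big\rfloor\Big)^K\rho^{K(K+1)/2}.
\]
\end{lemma}

\begin{proof}
Let $q=\lfloor n/K\rfloor$. To $f\in\St_K(\eps)$ we associate $z^{n-qK}f^q\in\St_n(\eps)$, whose reversed polynomial is $F^q$. Let $\Gamma(f)\in{\mathbb R}^K$ consist of the coefficients of $z,\ldots,z^K$ in $\log F$. The $k$-th of them is the $k$-th coefficient of $F$ plus a polynomial in the preceding ones. Hence $\Gamma$ is injective and preserves volume.

Suppose that the polynomials associated with $f$ and $\tilde f$ lie in one convex subset of $\St_n$. Lemma \ref{phase} gives $\|\im(\log F-\log\tilde F)\|_\infty\leq\pi/q$. By Parseval's identity, $\Gamma(f)$ and $\Gamma(\tilde f)$ are at Euclidean distance at most $\sqrt2\pi/q$. So $\Gamma(\St_K(\eps))$ is covered by $N(n,\eps)$ sets of at most this diameter. By the isodiametric inequality each has outer measure at most $(\pi/(\sqrt2q))^K\vol B_K$. Compare with Lemma \ref{volume}.
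\end{proof}

Assume now that $n\geq2$ and $1/n\leq\eps\leq\log n$. Let $\kappa$ be the solution of $\kappa e^{\eps\kappa}=n$. Then $1\leq\kappa<n$, and $\eps\kappa>\frac12$ because $\eps\kappa e^{\eps\kappa}\geq1$. Put
\[
K=\lfloor\kappa\rfloor,\qquad a_k=\frac{n\rho^k}{k},\qquad H=\sum_{k=1}^K\log a_k.
\]
Note that $a_k\geq1$ exactly when $k\leq K$. Here is our first main result.

\begin{theorem}\label{large}
There is an absolute constant $C_0$ such that, for $n\geq2$ and $1/n\leq\eps\leq\log n$,
\[
H-3K\;\leq\;\log N(n,\eps)\;\leq\;\log N_T(n,\eps)\;\leq\; H+C_0K.
\]
\end{theorem}

\begin{proof}
As $K!\geq(K/e)^K$, we have $H\leq K\log(n/K)+K-\eps K(K+1)/2$. The first inequality follows from Lemma \ref{lower}, since $\lfloor n/K\rfloor\geq n/(2K)$ and $\log(\sqrt2\pi)<2$.

For the last inequality we split $\St_n(\eps)$ into $e^{H+O(K)}$ classes, on each of which $\log D$ varies by at most $1$ in the uniform norm. With $L=K+1$ and $L_j=2^jL$, write
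\begin{equation}\label{split}
\log D=V_L\log D+\sum_{j\geq0}(V_{2L_j}-V_{L_j})\log D.
\end{equation}

{\it High frequencies.} Since $L>\kappa$, we have $n\rho^{L_j}\leq\kappa e^{-(2^j-1)\eps\kappa}$. By Lemma \ref{block}, the $j$-th term of the series has $L^1$ norm at most $\frac32\,2^{-j}e^{-(2^j-1)/2}$. Its degree is at most $4L_j$. Apply Lemma \ref{entropy} to it with $\eta=2^{-j-2}$. The logarithm of the number of classes in the common refinement over all $j$ is at most
\[
800\sqrt6\,L\sum_{j\geq0}2^je^{-(2^j-1)/4}=O(K).
\]
On each class the sum of the series varies by at most $\frac12$.

{\it Low frequencies.} The trigonometric polynomial $V_{2L}\sum_{j=1}^nP_{\lambda_j/\rho}$, defined by continuity when a root has modulus $\rho$, has degree at most $4L$ and $L^1$ norm at most $3n$. Its coefficients of index $1\leq k\leq2L$ are $s_k\rho^{-k}$. By Lemma \ref{entropy} with $\eta=n$ and Parseval's identity, we obtain $e^{O(K)}$ classes, on each of which the vector
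\[
(s_k/k)_{1\leq k\leq2L}\in{\mathbb R}^{2L}
\]
stays in a translate of the ellipsoid with semi-axes $a_k$. Enlarge this ellipsoid to the ellipsoid $E$ with semi-axes $\max(a_k,1)$, of volume $e^H\vol B_{2L}$. The open balls of radius $\frac12$ around a maximal $1$-separated subset of $E$ are disjoint and lie in $\frac32E$. So $E$ is covered by at most $3^{2L}e^H$ unit balls, and we refine the classes accordingly. Within a class, $V_L\log D$ now differs from a fixed polynomial by at most $2$ in $\|\cdot\|_2$, hence in $\|\cdot\|_1$. One more application of Lemma \ref{entropy}, with $\eta=\frac12$, costs a factor $e^{O(K)}$ and leaves the first term of (\ref{split}) varying by at most $\frac12$ in the uniform norm.

{\it The LMIs.} Intersect the two partitions and choose a member $c$ in each nonempty class. For every $d$ in the class of $c$ we have $\|\log D-\log C\|_\infty\leq1$, so that on the unit circle
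\begin{equation}\label{ratio}
\re(D/C)\geq e^{-1}\cos1>\tfrac16,\qquad|D/C|\leq e.
\end{equation}
Thus $p^{c,d}\geq\frac13\min_{|z|=1}|c(z)|^2>0$. The ordinary Toeplitz matrix with diagonals $p_k$ has all its eigenvalues at least $\min_\theta p^{c,d}(\theta)$. It differs from $P^{c,d}_m$ by a matrix of norm at most $2\sum_{k=1}^nk|p_k|/(m-k)$, which tends to zero uniformly on the class as $m\to\infty$. Hence the class lies in ${\mathcal P}^c_m$ for large $m$.
\end{proof}

\begin{corollary}\label{asymp}
If $n\to\infty$, $n\eps\to\infty$ and $\eps=o(\log n)$, then $\log N$ and $\log N_T$ are both asymptotic to $\log^2(n\eps)/(2\eps)$. If $\eps$ is fixed, then $N$ and $N_T$ are both of the form
\[
n^{(\log n-2\log\log n)/(2\eps)+O(1)},
\]
where the implied constant depends on $\eps$.
\end{corollary}

\begin{proof}
From $\log a_k=\eps(\kappa-k)+\log(\kappa/k)$ we get $H=\frac12\eps\kappa^2+O((1+\eps)\kappa)$. From $\eps\kappa e^{\eps\kappa}=n\eps$ we get $\eps\kappa=\log(n\eps)-\log\log(n\eps)+o(1)$. Insert these in Theorem \ref{large}.
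\end{proof}

\begin{remark}
The size $m$ in the proof may be very large, but the same classes also fit in small diagonal LMIs. For $c\in\St_n(\eps)$ and any $d$, the function $f=D/C$ satisfies the rational Bernstein inequality $\|f'\|_\infty\leq n\frac{1+\rho}{1-\rho}\|f\|_\infty$, see \cite{be}. Impose $\frac16\leq\re f\leq3$ and $|\im f|\leq3$ at $\lceil100n\frac{1+\rho}{1-\rho}\rceil$ equally spaced points of the circle. By (\ref{ratio}) these linear inequalities hold on the class of $c$. They imply $\|f\|_\infty\leq3\sqrt2/(1-\frac{\pi}{100})<5$, hence $\re f>\frac16-\frac{\pi}{20}>0$ on the circle, hence $d\in{\mathcal P}^c$.
\end{remark}

\subsection{Small margin}

In this subsection $n\geq2$ is fixed, and the constants implied by $O$, $\lesssim$ and $\gtrsim$ may depend on it. Define
\[
\alpha_n=\max\Big(\Big\lfloor\frac n4\Big\rfloor,\ \frac12\Big\lfloor\frac{n-1}2\Big\rfloor\Big)=
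\begin{cases}\lfloor n/4\rfloor+\frac12&\text{if } n\equiv3\pmod4,\\ \lfloor n/4\rfloor&\text{otherwise.}\end{cases}
\]
Write the roots of a stable polynomial as
\[
\lambda_j=\frac{1-u_j}{1+u_j}\,e^{ix_j},\qquad0<u_j\leq1,\quad-\pi<x_j\leq\pi,
\]
with $x_j=0$ if $\lambda_j=0$. Then $d\in\St_n(\eps)$ means that $u_j\geq\tanh(\eps/2)$ for all $j$. Let $b(t,u)$ be the continuous argument of $u\cos\frac t2+i\sin\frac t2$ with $b(0,u)=0$. It is odd in $t$, and it increases by $\pi$ when $t$ increases by $2\pi$. If $\langle t\rangle$ is the distance from $t$ to $2\pi{\mathbb Z}$, then
\begin{equation}\label{der}
0<\partial_tb\lesssim\frac{u}{(u+\langle t\rangle)^2},\qquad
|\partial_ub|\lesssim\frac1{u+\langle t\rangle}.
\end{equation}
For $0<t<\pi$ we have $b=\frac\pi2-\arctan(u\cot\frac t2)$, and therefore
\begin{equation}\label{near}
\frac\pi2-\frac{2u}{t}\leq b(t,u)\leq\frac\pi2-\arctan\frac ut\qquad(0<t\leq1).
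\end{equation}
Put $\Psi_d(\theta)=\sum_jb(\theta-x_j,u_j)$. Taking $e^{-i(\theta-x_j)/2}$ out of each factor of $D(e^{-i\theta})$ gives
\[
\im\log D(e^{-i\theta})=\Psi_d(\theta)-\frac{n\theta}2+\frac12\sum_jx_j,
\]
and $\sum_jx_j$ is $\pi$ times the number of negative roots. So for polynomials with equally many negative roots, the condition of Lemma \ref{phase} reads $|\Psi_d-\Psi_{\tilde d}|<\pi$.

\begin{theorem}\label{small}
For fixed $n\geq2$ and $0<\eps\leq\frac12$,
\[
\eps^{-\alpha_n}\;\lesssim\; N(n,\eps)\;\lesssim\;\eps^{-\alpha_n}\log^{2n}(1/\eps).
\]
\end{theorem}

\begin{proof}
{\it Lower bound.} We may assume that $\eps$ is small. Let $q=\lfloor n/4\rfloor$ and $f_x(z)=z^2-2\rho z\cos x+\rho^2$. Fix distinct $y_1,\ldots,y_q\in(0,\frac\pi2)$, and then a small $\delta>0$. Consider the polynomials
\[
d=f_{x_1}^2\cdots f_{x_q}^2\,r,\qquad x_j\in[y_j,y_j+\delta]\cap4\eps{\mathbb Z}.
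\]
Here $r=z^{n-4q}$, except when $n\equiv3\pmod 4$, in which case
\[
r(z)=f_{\pi/2+t}(z)\Big(z-\frac{1-v}{1+v}\Big),\qquad v=\tfrac12+t,\quad t\in[0,\delta]\cap4\sqrt\eps\,{\mathbb Z}.
\]
These are $\gtrsim\eps^{-\alpha_n}$ members of $\St_n(\eps)$ without negative roots. We show that every two of them violate the condition of Lemma \ref{phase}.

By (\ref{near}), moving a root of modulus $\rho$ from the angle $x$ to $x+\xi$, where $0<\xi\leq\delta$, lowers its term in $\Psi_d(x+\xi/2)$ by at least $\pi-4\eps/\xi$. If two members differ in $x_j$, the double root thus contributes at least $2\pi-2$ to the difference at the midpoint. The angles of all other roots stay away from this midpoint, so these roots contribute $O(\delta)$ by (\ref{der}). For small $\delta$ the difference exceeds $\pi$.

If two members differ only in $t$, say by $\xi\geq4\sqrt\eps$, take the midpoint $\theta$ of their two angles near $\frac\pi2$. There $\partial_ub(\theta,v)\leq-\frac12$, since $\partial_ub(\frac\pi2,\frac12)=-\frac45$. The root near $i$, the real root and the root near $-i$ give a difference of at least
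\[
\Big(\pi-\frac{4\eps}\xi\Big)+\frac\xi2-O(\eps\xi)\geq\pi+\frac\xi4-O(\eps\xi)>\pi.
\]

{\it Upper bound: types and cells.} Let $0<\delta\leq\frac16$ be a small constant, depending only on $n$, to be fixed below. Label the roots of each $d\in\St_n(\eps)$ and put $\ell_{jk}=u_j+u_k+\langle x_j-x_k\rangle$. The {\it type} of $d$ consists of
\begin{itemize}
\item the set $J=\{j:0<x_j<\pi\}$, the pairing of $J$ with the indices of the conjugate roots, and the angles of the real roots;
\item for each $j$, an index $\nu(j)\neq j$ that minimizes $\ell_{jk}$ over $k\neq j$;
\item for each $j$, the integer power $v_j$ of $1+\delta$ and the integer power $\Delta_j$ of $2$ such that $v_j\leq u_j<(1+\delta)v_j$ and $\Delta_j\leq\ell_{j\nu(j)}<2\Delta_j$.
\end{itemize}
There are $O(\log^{2n}(1/\eps))$ types. Conjugate roots have the same $v_j$ and $\Delta_j$. Moreover $v_j/2\leq\Delta_j\leq4$ and $\Delta_{\nu(j)}\leq\Delta_j$. For $j\in J$ let $I_j$ be the interval of the grid $\delta\Delta_j{\mathbb Z}$ that contains $x_j$, and give the conjugate root the interval $-I_j$. For a real root let $I_j=\{x_j\}$. A {\it cell} is the set of polynomials with a given type and given intervals.

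Fix a cell and let $r_k(\theta)=v_k+\mathrm{dist}(\theta,I_k+2\pi{\mathbb Z})$. For two members $d,\tilde d$ of the cell, write $\Psi_d-\Psi_{\tilde d}=\sum_ke_k$ with $e_k(\theta)=b(\theta-x_k,u_k)-b(\theta-\tilde x_k,\tilde u_k)$. By (\ref{der}) there is an absolute constant $C_1$ such that
\begin{equation}\label{far}
|e_k(\theta)|\leq C_1\delta\,\frac{v_k}{r_k(\theta)}\leq C_1\delta\qquad\text{if } r_k(\theta)\geq\Delta_k/4.
\end{equation}
We fix $\delta$ so that $nC_1\delta<1$. For $j\neq k$ the triangle inequality gives
\[
\max(\Delta_j,\Delta_k)\leq\ell_{jk}\leq(1+\delta)(r_j+r_k)+\delta(\Delta_j+\Delta_k),
\]
whence $r_j+r_k\geq\frac12\max(\Delta_j,\Delta_k)$. Consequently
\begin{equation}\label{one}
r_j(\theta)<\Delta_j/4\quad\Longrightarrow\quad r_k(\theta)\geq\tfrac14\max(\Delta_j,\Delta_k)\ \text{ for all } k\neq j.
\end{equation}

{\it Subdividing a cell.} Let $V=\max_kv_k$ and $w_j=\min(V,\Delta_j)$, so that $w_j\geq v_j/2$. Call $j\in J$ {\it isolated} if $v_j<\Delta_j/4$. For such a $j$, let $\chi_j(\theta)=\sum_{k\neq j}b(\theta-x_k,u_k)$. Implication (\ref{one}) applies throughout $I_j$, where it gives $v_k/r_k\leq4w_j/\Delta_j$ for $k\neq j$. By (\ref{der}) and (\ref{far}), all members of the cell satisfy on $I_j$
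\[
0\leq\chi_j'\leq M_j:=C_2w_j/\Delta_j^2,\qquad|\chi_j-\tilde\chi_j|\lesssim w_j/\Delta_j,
\]
for a constant $C_2$. Hence, as $d$ runs through the cell, the number
\[
\tau_j=\chi_j(x_j)-2M_jx_j
\]
stays in an interval of length $O(w_j/\Delta_j)$. Cut this interval into parts of length at most $\sigma_j=\frac12\min(1,\sqrt{M_jv_j})$. Since $M_jv_j\lesssim1$, this takes $O(\sqrt{w_j/v_j})$ parts. Doing so for every isolated $j$ divides the cell into {\it pieces}.

{\it Each piece has a stable convex hull.} Let $d,\tilde d$ lie in one piece, and let $\theta$ be real. If $r_k(\theta)\geq\Delta_k/4$ for all $k$, then $|\Psi_d(\theta)-\Psi_{\tilde d}(\theta)|<1$ by (\ref{far}). Otherwise $r_j(\theta)<\Delta_j/4$ for some $j$, and $\sum_{k\neq j}|e_k(\theta)|<1$ by (\ref{one}) and (\ref{far}). After a shift by a multiple of $2\pi$, the angle $\theta$ is at distance less than $\pi$ from $x_j$ and $\tilde x_j$. If it does not lie strictly between them, then $|e_j(\theta)|\leq\frac\pi2$ and the total difference is less than $\pi$ in absolute value.

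In the remaining case the root is not real. By conjugation and by exchanging $d$ and $\tilde d$, we may assume that $j\in J$ and $x_j<\theta<\tilde x_j$. Then $j$ is isolated. With $\xi=\tilde x_j-x_j\leq1$, inequality (\ref{near}) gives $0<e_j(\theta)\leq\pi-\arctan(v_j/\xi)$. In addition,
\[
\chi_j(\theta)-\tilde\chi_j(\theta)\leq\chi_j(x_j)-\tilde\chi_j(\tilde x_j)+M_j\xi
=\tau_j-\tilde\tau_j-M_j\xi\leq\sigma_j-M_j\xi.
\]
The quantity $\arctan(v_j/\xi)+M_j\xi$ is at least $\frac\pi4$ if $\xi\leq v_j$. Otherwise it is at least $v_j/(2\xi)+M_j\xi\geq\sqrt{2M_jv_j}$. In both cases it exceeds $\sigma_j$. Therefore $-1<\Psi_d(\theta)-\Psi_{\tilde d}(\theta)<\pi$, and Lemma \ref{phase} applies to the piece.

{\it Counting the pieces of one type.} Let $j\in J$. If $\nu(j)\notin J$, then $x_j$ is within $2\Delta_j$ of $0$ or $\pi$, which leaves $O(1)$ choices for $I_j$. If $\nu(j)\in J$, there are $O(1)$ choices for $I_j$ once $I_{\nu(j)}$ is known. Up to a constant factor, it remains to choose one interval on each cycle of $\nu$ contained in $J$. Such a cycle has at least two elements, $\Delta_j$ is constant along it, and the interval can be chosen in $O(1/\Delta_j)$ ways.

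Let $p=|J|\leq n/2$ and let $\gamma$ be the number of these cycles. We use $w_j\leq\Delta_j$ for two elements of each cycle, and $w_j\leq V$ for all other $j\in J$. The number of pieces is then at most a constant times
\begin{equation}\label{count}
\prod_{\text{cycles}}\Delta^{-1}\prod_{j\in J}\sqrt{w_j/v_j}\;\leq\; V^{(p-2\gamma)/2}\prod_{j\in J}v_j^{-1/2}.
\end{equation}
Since $V\leq1$ and $v_j\gtrsim\eps$, this is $O(\eps^{-p/2})$. We have $p/2\leq\alpha_n$ unless $p=n/2$ and $p$ is odd. In that case $p-2\gamma\geq1$, and $V=v_j$ for some $j\in J$ because there is no real root. One factor in (\ref{count}) cancels, leaving $O(\eps^{-(p-1)/2})=O(\eps^{-\alpha_n})$. Summing over the types completes the proof.
\end{proof}

\section{Stabilization with a margin}

Let ${\mathcal A}\subset{\mathbb R}^n$ be a polyhedron given by rational data. For instance, the closed-loop characteristic polynomials of a single-input plant under static output feedback form an affine subspace. The {\it stabilization problem with margin $\eps$} is to distinguish the cases
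\[
{\mathcal A}\cap\St_n(\eps)\neq\emptyset\qquad\text{and}\qquad{\mathcal A}\cap\St_n=\emptyset,
\]
either answer being accepted when neither holds. Up to a scaling of $z$, this is the decision form of approximating the least root radius in $\mathcal A$ within a factor $e^\eps$. A cruder covering than that of Theorem \ref{large} is easy to enumerate.

\begin{theorem}\label{algo}
Let $n\geq2$, and let $\rho=e^{-\eps}$ be rational with $\eps\geq1/n$. By solving $n^{O(1+(\log n)/\eps)}$ linear programs, each constructed in polynomial time, one either finds a point of ${\mathcal A}\cap\St_n$ or establishes that ${\mathcal A}\cap\St_n(\eps)=\emptyset$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $\|\cdot\|_W$ be the sum of the absolute values of the Taylor coefficients, a submultiplicative norm. Here let $K=\lceil\eps^{-1}\log(4n)\rceil$ and $T=8nK$. For each of the $(8nK+1)^K$ polynomials
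\[
G(z)=\sum_{k=1}^K\gamma_kz^k,\qquad\gamma_k\in\tfrac1{4K}{\mathbb Z},\quad|\gamma_k|\leq n,
\]
form $E=\sum_{l=0}^TG^l/l!$ and look for $d\in{\mathcal A}$ with $\|DE-1\|_W\leq\frac34$. This is a linear program of polynomial size, because $K=O(n\log n)$. Any solution is stable, since $DE$ cannot vanish in the closed disk.

Now let $d\in{\mathcal A}\cap\St_n(\eps)$, and obtain $\gamma_k$ by rounding $s_k/k$ towards zero. As $\sum_{k>K}n\rho^k/k\leq n\rho^K/(K\eps)\leq\frac14$, we have $\|G+\log D\|_W\leq\frac12$. Hence $\|De^G-1\|_W\leq e^{1/2}-1$. Moreover $\|D\|_W\leq2^n$ and
\[
\|e^G-E\|_W\leq\sum_{l>T}(enK/l)^l\leq2^{-T}.
\]
Thus $\|DE-1\|_W\leq e^{1/2}-1+2^{-7}<\frac34$, and one of the programs is feasible.
\end{proof}

In the opposite direction, we store $kL$ bits in a stable polynomial of degree $2^{O(L)}$. Each group of $L$ bits is the number of turns that $D$ makes around the origin along a short segment. Stability forces $\log D$ to be almost affine on the segment, and this allows linear functionals of $D$ to read the bits.

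\begin{lemma}\label{reduction}
Let $L\geq12$ and $k$ be integers with $1\leq k\leq Q:=2^L$, and let $n=Q^{55}$. From a 3-CNF formula with at most $kL/5$ clauses one can construct, in time $Q^{O(1)}$, a system of $7k$ rational affine equations whose solution set ${\mathcal A}\subset{\mathbb R}^n$ has the following properties.
\begin{itemize}
\item[(a)] If $\mathcal A$ meets $\St_n$, then the formula is satisfiable.
\item[(b)] If the formula is satisfiable, then $\mathcal A$ meets $\St_n((\log Q)/k)$.
\end{itemize}
\end{lemma}

\begin{proof}
{\it Encoding the formula.} A clause with literals $y_1,y_2,y_3\in\{0,1\}$ is true if and only if $y_1+y_2+y_3-1-y'-y''=0$ for some values of two new bits $y',y''$. The left-hand side is an integer of absolute value at most $3$. Hence up to $L$ such equations are equivalent to their sum with weights $1,4,\ldots,4^{L-1}$. We obtain $k$ affine integer equations $\Phi_l=0$, some possibly trivial, in $kL$ bits. In each of them the absolute values of the coefficients, including the constant, add up to at most $3Q^2$.

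Group the bits into the binary expansions of $k$ residues $a_1,\ldots,a_k$ modulo $Q$. Each $\Phi_l(a)$ is a sum of functions of one $a_j$. Expand these in discrete Fourier series, whose coefficients have absolute sum at most $3Q^3$ altogether, and round the coefficients. This gives $\beta_{ljt}\in{\mathbb Q}[i]$, of bit size $O(L)$, such that for all $l$ and $a$
\begin{equation}\label{fourier}
\Big|\Phi_l(a)-\sum_{j=1}^k\sum_{t=0}^{Q-1}\beta_{ljt}e^{2\pi ia_jt/Q}\Big|\leq Q^{-18},\qquad
\sum_{j,t}|\beta_{ljt}|\leq Q^4.
\end{equation}

{\it The equations.} Let $M=4k$ and $h=Q^{-42}$. Let $\omega_1,\ldots,\omega_M$ be the roots of $z^M+1$, the first $2k$ being those in the upper half-plane. For $j\leq2k$ choose $z_j\in{\mathbb Q}[i]$, of bit size $O(L)$, within $Q^{-3}$ of $(1-3Q^{-3})\omega_j$. Every point $z$ of the segment $[z_j,z_j+Qh]$ satisfies
\begin{equation}\label{nodes}
|z|\leq1-Q^{-3},\qquad|z-\omega_j|\leq5Q^{-3}\leq M^{-2}.
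\end{equation}
Put $\Lambda_l(D)=\re\sum_{j,t}\beta_{ljt}D(z_j+th)$, and define $\mathcal A$ by
\begin{align}
D(z_j)=D(z_j+Qh)=D(z_{k+j})&=1&&(1\leq j\leq k),\label{e1}\\
2Q^{58}\Lambda_l(D)&=\re D'(z_{k+l})&&(1\leq l\leq k).\label{e2}
\end{align}
Separating real and imaginary parts gives $7k$ rational affine equations in $d$, computable in time $Q^{O(1)}$.

{\it Proof of (a).} Let $d$ be stable and satisfy (\ref{e1}). On the segments, (\ref{nodes}) gives $|(\log D)'|\leq nQ^3=Q^{58}$ and $|(\log D)''|\leq nQ^6=Q^{61}$. For $j\leq k$, the values of $\log D$ at $z_j$ and $z_j+Qh$ lie in $2\pi i{\mathbb Z}$. Define integers $a_j$ by
\begin{equation}\label{turns}
\log D(z_j+Qh)-\log D(z_j)=2\pi ia_j.
\end{equation}
Linear interpolation of $\log D$ on the segment has error at most $\frac18(Qh)^2Q^{61}=\frac18Q^{-21}$. Hence $|D(z_j+th)-e^{2\pi ia_jt/Q}|\leq\frac14Q^{-21}$ for $0\leq t\leq Q$, and (\ref{fourier}) yields
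\begin{equation}\label{read}
|\Lambda_l(D)-\Phi_l(a)|\leq Q^{-17}.
\end{equation}
Since $D(z_{k+l})=1$, we have $|D'(z_{k+l})|\leq Q^{58}$. If (\ref{e2}) also holds, then $|\Lambda_l(D)|\leq\frac12$, so each integer $\Phi_l(a)$ is zero.

{\it Proof of (b).} Let $R=Q^{1/k}$, so that $R^M=Q^4$ and $R-1\geq1/M$. Consider any points $\zeta_1,\ldots,\zeta_M$ with $|\zeta_j-\omega_j|\leq M^{-2}$. Distinct $\omega_j$ are at least $4/M$ apart, so $|\zeta_j-\zeta_l|\geq(1-\frac1{2M})|\omega_j-\omega_l|$. On $|z|=R$ we have $|z-\zeta_j|\leq(1+\frac1M)|z-\omega_j|$. Comparison with $z^M+1$ gives, for $|z|=R$,
\begin{equation}\label{lagrange}
\prod_{l\neq j}|\zeta_j-\zeta_l|\geq\frac M2,\qquad
\prod_l|z-\zeta_l|\leq6Q^4,\qquad
\prod_{l\neq j}\frac{|z-\zeta_l|}{|\zeta_j-\zeta_l|}\leq11Q^4.
\end{equation}

Take $a\in\{0,\ldots,Q-1\}^k$ with all $\Phi_l(a)=0$, and a parameter $\sigma\in[-1,1]^k$. Let $\Pi(z)=z\prod_{j=1}^{2k}(z-z_j)(z-\bar z_j)$. We choose $g=\Pi f$, with $f$ real of degree less than $M$, such that
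\[
g(z_j+Qh)=e^{2\pi ia_j/q}-1,\qquad g'(z_{k+j})=\sigma_jQ^{-11}\qquad(1\leq j\leq k),
\]
where $q=Q^{53}$. These conditions prescribe $f$ at the points $z_j+Qh$, $z_{k+j}$ and at their conjugates. So $f$ exists, is unique, and depends continuously on $\sigma$. The first bound in (\ref{lagrange}) gives $|\Pi(z_j+Qh)|\geq Qh$ and $|\Pi'(z_{k+j})|\geq1$. The prescribed values of $f$ therefore have modulus at most $2\pi/(qh)=2\pi Q^{-11}$. By Lagrange's formula and the other two bounds,
\[
|g(z)|\leq R\cdot6Q^4\cdot M\cdot11Q^4\cdot2\pi Q^{-11}\leq\frac{1660}{Q}<\frac12\qquad(|z|\leq R).
\]

Let $D_\sigma=(1+g)^q$. It is real, has degree at most $2Mq\leq n$, equals $1$ at the origin, and has no zero in $|z|\leq R$. It is thus the reverse of a member of $\St_n((\log Q)/k)$. Its logarithm is $q$ times the principal logarithm of $1+g$, so (\ref{e1}) holds, and (\ref{turns}) holds with the chosen $a$. By (\ref{read}), $|\Lambda_l(D_\sigma)|\leq Q^{-17}$ for every $\sigma$ in the cube. Finally $D_\sigma'(z_{k+l})=Q^{42}\sigma_l$, so (\ref{e2}) becomes
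\[
\sigma_l=2Q^{16}\Lambda_l(D_\sigma)\qquad(1\leq l\leq k).
\]
The right-hand side maps the cube continuously into itself, and Brouwer's theorem provides a solution.
\end{proof}

By the sparsification lemma \cite{ipz}, the exponential time hypothesis (ETH) is equivalent to the following statement: for some $\gamma>0$, no algorithm decides satisfiability of 3-CNF formulas with $\mu$ clauses in time $O(2^{\gamma\mu})$.

\begin{theorem}\label{hard}
Assume ETH. There is an absolute constant $\delta>0$ such that, for every fixed $\eps>0$, no algorithm solves the stabilization problem with margin $\eps$ in time $n^{\delta(\log n)/\eps}$ times a polynomial in the input length. This remains true for affine subspaces given by $O((\log n)/\eps)$ equations. Furthermore, the problem has no polynomial-time algorithm for any margin $\eps(n)=o(\log n)$.
\end{theorem}

\begin{proof}
Fix a rational $\eps'\in[\eps,2\eps]$. Given a formula with $\mu$ clauses, take the least $L$ for which $k=\lfloor L/(2\eps')\rfloor$ satisfies $kL\geq5\mu$. For large $\mu$, Lemma \ref{reduction} applies and $(\log Q)/k\geq\eps$. So an algorithm for margin $\eps$ decides the formula. Since $L^2\sim10\eps'\mu$, we have $(\log n)^2/\eps\leq C_3\mu$ for large $\mu$, with $C_3$ absolute. The reduction and all polynomial factors cost $2^{O(L)}=2^{o(\mu)}$. The total time $e^{\delta C_3\mu+o(\mu)}$ contradicts ETH if $\delta$ is small enough.

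For the last assertion, fix $k$ and take $L=\lceil5\mu/k\rceil$. For large $\mu$ we have $(\log Q)/k=(\log n)/(55k)\geq\eps(n)$. A polynomial-time algorithm would decide the formula in time $2^{O(\mu/k)}$, with a constant in the exponent independent of $k$. For large $k$ this contradicts ETH.
\end{proof}

\section{Examples}

\subsection{Low-order polynomials}

The first exponents in Theorem \ref{small} are
\[
\begin{array}{c|cccccccccc}
n&2&3&4&5&6&7&8&9&10&11\\\hline
\alpha_n&0&1/2&1&1&1&3/2&2&2&2&5/2
\end{array}
\]
For $n=2$ the stability region is a triangle, and one set suffices. For $n\geq3$, the smallest margin that can be covered with $N$ convex sets is of order $N^{-1/\alpha_n}$, up to logarithmic factors. This is $N^{-2}$ for cubics and $N^{-1}$ in degrees four to six.

\subsection{High-order polynomials}

Let $\rho=0.9$. For $n=100$, Lemma \ref{lower} with $K=7$ gives
\[
N\geq(14\sqrt2/\pi)^7\,0.9^{28}>2\cdot10^4.
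\]
For $n=1000$ and $K=20$ it gives
\[
N\geq(50\sqrt2/\pi)^{20}\,0.9^{210}>2\cdot10^{17}.
\]
With fewer central polynomials, however they are chosen and whatever the level of the hierarchy, some polynomial with all its roots in $|z|\leq0.9$ satisfies none of the LMIs.

\section{Concluding Remarks}

At fixed margin and in large degree, the Toeplitz LMI sets of \cite{arh} cover the stable polynomials as economically as arbitrary convex sets, up to a factor polynomial in the degree. The lower bounds on $N(n,\eps)$ are unconditional. Since projections preserve convexity, they also show that a convex formulation with binary variables of any set between $\St_n(\eps)$ and $\St_n$ needs at least $\log_2N(n,\eps)$ such variables, whatever the number of continuous liftings.

The pieces in Theorem \ref{small} are general convex sets. We do not know whether the sets ${\mathcal P}^c_m$ achieve the exponent $\alpha_n$, nor what the correct power of the logarithm is. Theorems \ref{algo} and \ref{hard} agree only up to a constant factor in the exponent. Theorem \ref{hard} also uses general affine families, and it would be interesting to know whether it persists for those produced by a scalar plant with a controller of fixed order.

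\end{document}
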